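\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand*{\PL}{\mathrm{PL}}
\newcommand*{\err}{\mathrm{err}}
\newcommand*{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs of the Expected Error Bounds\\ for Boolean Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the smallest error that a Boolean formula can achieve on a randomly
sampled data set. Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander gave a
lower and an upper bound for the expectation of this error. We give short,
self-contained proofs of both. The lower bound follows from one variance
computation. The upper bound rests on the fact that adding or deleting one vote
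cannot reverse the majority among an odd number of votes. This removes the need
to identify a worst-case distribution or to quote an estimate for the binomial
mean absolute deviation. The upper bound we obtain is also stronger than the
original one and simpler to state.
\end{abstract}

\section{Introduction}

This article concerns the amount by which Boolean classifiers overfit. A data
set consists of $n$ points drawn independently from a distribution, each point
having some Boolean attributes and a Boolean target attribute $q$. The formula
that best fits the data groups the points by their \emph{type}, i.e., by the
values of the non-target attributes, and predicts $q$ by a majority vote within
each type. Its error on the data is called the \emph{ideal empirical error}.
The main theoretical result of Jaakkola et al.\ \cite{JJKRV} is a pair of bounds
on the expectation of this error: a lower bound (their Theorem~2) and a harder
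upper bound (their Theorem~3).

The proof of the upper bound in \cite{JJKRV} uses four auxiliary results. One
reduces the problem to the case where $q$ is a fair coin on every type. The
second is a lower bound on the mean absolute deviation of a binomial variable,
quoted from Pelekis and Ramon \cite{PR}, who take it from Berend and
Kontorovich \cite{BK}. The last two estimate the expected square root of a
binomial variable, separately for frequent and rare types.

Our contribution is a shorter route. We replace the first two results by a
single induction that works for a coin of any bias. It comes from the identity
\[
  |s+x| = |s| + x\sgn(s),
\]
where $s$ is an odd integer and $x=\pm1$. We replace the last two results by one
use of H\"older's inequality. No binomial coefficient appears, and the outcome
is a bound with a single sum that implies the original bound term by term.
Avoiding the reduction to a fair coin also bypasses a faulty step in its
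proof.\footnote{The proof of Proposition~4 in the arXiv version of \cite{JJKRV}
asserts that $p^k(1-p)^{n-k}+p^{n-k}(1-p)^k$ is largest at $p=1/2$. For $n=5$ and
$k=1$, the value is $0.0625$ at $p=1/2$ and $0.0832$ at $p=1/5$. The problem lies
only in that proof, and we do not use the proposition.}
For the lower bound, we center the counts differently, so that no conditioning
is needed and a single variance estimate suffices.

As for related work, the closest argument is that of \cite{JJKRV}, and we know
of no other proof of the two bounds. From it we keep the decomposition by types
and the use of a variance for the lower bound. For the upper bound we keep the
passage from a minimum to an absolute value and the conditioning on the number
of points of a type. In statistics, the ideal empirical error is known as the
resubstitution error of the discrete histogram rule. See \cite{DGL} for general
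background, \cite{BD} for exact computations and \cite{Nedelko} for
approximations of its bias.

The ingredients of our proof have classical antecedents. For a fair coin, the
inequality in our Lemma~\ref{lem:margin} is the equal-weights case of Szarek's
sharp Khintchine inequality \cite{Szarek}. That case also follows from de
Moivre's formula for the mean absolute deviation (see \cite{DZ} or
\cite[Lemma~3.1]{BE}) and the textbook induction for central binomial
coefficients, whose arithmetic our induction shares. Our identity
\eqref{eq:delete} says that two consecutive Bernstein polynomials of $|2x-1|$
coincide, a known phenomenon for piecewise linear functions \cite{FP}. The
H\"older step is the standard interpolation between moments. What we add is the
direct combination of these ideas for an arbitrary bias. None of the cited
results is assumed in the proofs.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:errors} states and
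discusses the bounds, and Section~\ref{sec:conclusion} concludes. Complete proofs
are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{JJKRV}. Let $\tau$ be a finite, non-empty set of
proposition symbols, let $\PL[\tau]$ be the set of Boolean formulas over $\tau$,
and let $q\notin\tau$ be the target attribute. A \textbf{$\tau$-type} is a
conjunction containing exactly one literal for each symbol of $\tau$, in a fixed
order. We write $T_\tau$ for the set of these types.

Throughout, $\mu$ is an arbitrary probability distribution on the
$(\tau\cup\{q\})$-types. For $t\in T_\tau$ we put
$\mu(t):=\mu(t\land q)+\mu(t\land\neg q)$ and $\mu(q|t):=\mu(t\land q)/\mu(t)$,
with $\mu(q|t):=0$ if $\mu(t)=0$. Also throughout, $n\geq1$ is arbitrary and $M$
is a \textbf{model of size $n$ sampled according to $\mu$}. This means that $M$
has $n$ points whose $(\tau\cup\{q\})$-types are independent with distribution
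$\mu$. The number of points of $M$ that satisfy a formula $\varphi$ is
$|\varphi|_M$.

The \textbf{ideal theoretical error} $\err(\mu)$ is the least probability with
which a formula of $\PL[\tau]$ disagrees with $q$. The \textbf{ideal empirical
error} $\err(M)$ is the least proportion of points of $M$ on which such a formula
disagrees with $q$. Up to equivalence, choosing a formula amounts to choosing a
truth value for each $\tau$-type, so
\begin{align}
  \err(\mu) &= \sum_{t\in T_\tau}\min\{\mu(t\land q),\,\mu(t\land\neg q)\},
  \label{eq:errmu}\\
  \err(M) &= \frac1n\sum_{t\in T_\tau}\min\{|t\land q|_M,\,|t\land\neg q|_M\}.
  \label{eq:errM}
\end{align}
The \textbf{expected error gap} is $\err(\mu)-\E(\err(M))$.

\section{Expected errors}\label{sec:errors}

By \eqref{eq:errM} and linearity, we can estimate $\E(\err(M))$ one type at a
time. Types with $\mu(t)=0$ contribute nothing to the errors or to the sums
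below, so the proofs ignore them. For a fixed type $t$ with $\mu(t)>0$, we
abbreviate
\begin{equation}\label{eq:notation}
\begin{gathered}
  r:=\mu(t),\qquad p:=\mu(q|t),\\
  A:=|t\land q|_M,\qquad B:=|t\land\neg q|_M,\qquad N:=A+B.
\end{gathered}
\end{equation}
The task is then to bound $\E\min\{A,B\}$ from both sides.

We start with the lower bound, which is Theorem~2 of \cite{JJKRV}. The idea is to
compare $A$ with the random quantity $pN$. Their difference is a sum of $n$
independent terms of mean zero, and its variance is exactly the one needed.

\begin{theorem}\label{thm:lower}
For every $\mu$ and every $n\geq1$,
\[
  \E(\err(M)) \geq \err(\mu)
  -\frac1{\sqrt n}\sum_{t\in T_\tau}\sqrt{\mu(q|t)(1-\mu(q|t))\mu(t)}.
\]
\end{theorem}

As observed in \cite{JJKRV}, it follows that the expected error gap is at most
$\frac12\sqrt{|T_\tau|/n}$. In the other direction we prove the following.

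\begin{theorem}\label{thm:upper}
For every $\mu$ and every $n\geq1$,
\[
  \E(\err(M)) \leq \frac12
  -\frac1{\sqrt8}\sum_{t\in T_\tau}\frac{\mu(t)}{\sqrt{1+(n-1)\mu(t)}}.
\]
\end{theorem}

The proof has two steps. We regard the $N$ points of type $t$ as votes on $q$ and
show that $m$ votes have an expected margin of at least $\sqrt{m/2}$, whatever
the value of $p$. We then bound $\E\sqrt N$ from below using the first two
moments of $N$. Weakening each summand gives Theorem~3 of \cite{JJKRV}.

\begin{corollary}\label{cor:original}
For every $\mu$ and every $n\geq1$,
\begin{align*}
  \E(\err(M)) \leq \frac12
  &-\frac1{\sqrt{8n}}\sum_{n\mu(t)\geq1}\sqrt{\mu(t)}
   +\frac1{2\sqrt8\,n}\sum_{n\mu(t)\geq1}\frac{1-\mu(t)}{\sqrt{n\mu(t)}}\\
  &-\frac1{\sqrt8}\sum_{n\mu(t)<1}\mu(t)(1-\mu(t))^n.
\end{align*}
\end{corollary}

To see what the stronger form gains, suppose that $\mu(q|t)=1/2$ for all types of
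positive probability, so that $\err(\mu)=1/2$. If $n\mu(t)<1$, then
$1+(n-1)\mu(t)<2$. By Theorem~\ref{thm:upper}, the expected error gap is
therefore at least
\[
  \frac14\sum_{n\mu(t)<1}\mu(t).
\]
The corresponding factor derived in \cite{JJKRV} is about $0.13$. Moreover, the
constant $1/\sqrt8$ in Theorem~\ref{thm:upper} cannot be increased: if $n=2$ and
some type has $\mu(t)=1$ and $\mu(q|t)=1/2$, then both sides equal $1/4$.

\section{Conclusion}\label{sec:conclusion}

We have proved both error bounds of \cite{JJKRV} for all distributions and sample
sizes, and strengthened the upper one. The main simplification is to vary the
number of votes while keeping their bias fixed. The resulting recursion for the
expected margin does not involve the bias, so there is no worst case to find and
no binomial sum to evaluate.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
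Fix $t$, use the notation \eqref{eq:notation}, and let $Z:=A-pN$. Then $A=pN+Z$
and $B=(1-p)N-Z$, so
\[
  \min\{A,B\}\geq N\min\{p,1-p\}-|Z|.
\]
Each point of $M$ independently contributes to $Z$ the value $1-p$ with
probability $rp$, the value $-p$ with probability $r(1-p)$, and otherwise $0$.
This contribution has mean $0$ and variance $rp(1-p)$. Hence
$\E|Z|\leq\sqrt{\E(Z^2)}=\sqrt{nrp(1-p)}$. Since $\E N=nr$, we get
\[
  \frac1n\,\E\min\{A,B\}\geq\min\{rp,\,r(1-p)\}-\sqrt{\frac{rp(1-p)}{n}}.
\]
Summing over $t$ and using \eqref{eq:errmu} and \eqref{eq:errM} gives the claim.
\end{proof}

\subsection{A lemma for the proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:margin}
Let $p\in[0,1]$, and let $X_1,X_2,\dots$ be independent, each equal to $1$ with
probability $p$ and to $-1$ otherwise. Let $S_m:=X_1+\dots+X_m$. Then
$\E|S_m|\geq\sqrt{m/2}$ for all $m\geq0$.
\end{lemma}

\begin{proof}
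Write $a_m:=\E|S_m|$. The case $m=0$ is trivial, and by symmetry we may assume
$p\geq1/2$. Then $\E X_i\geq0$. Also $\E\sgn(S_m)\geq0$, since negating an outcome
$(X_1,\dots,X_m)$ with a negative sum does not decrease its probability.

Let $m$ be odd. Then $S_m$ is a non-zero integer, so
\[
  |S_m+x|=|S_m|+x\sgn(S_m)\qquad\text{for }x=\pm1.
\]
First add a vote: taking $x=X_{m+1}$ and using independence, we get
\begin{equation}\label{eq:add}
  a_{m+1}=a_m+\E X_{m+1}\cdot\E\sgn(S_m)\geq a_m.
\end{equation}
Next delete a vote: take $x=-X_i$ and average over $i=1,\dots,m$. As $S_m-X_i$ is
distributed like $S_{m-1}$, we get
\begin{equation}\label{eq:delete}
  a_{m-1}=a_m-\frac1m\,\E\bigl(S_m\sgn(S_m)\bigr)=\frac{m-1}{m}\,a_m.
\end{equation}
It suffices to show $a_{m+1}^2\geq a_m^2\geq(m+1)/2$ for all odd $m$. The first
inequality follows from \eqref{eq:add}. The second holds for $m=1$, as $a_1=1$.
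For odd $m\geq3$, equation \eqref{eq:delete} and induction give
\[
  a_m^2=\frac{m^2}{(m-1)^2}\,a_{m-1}^2\geq\frac{m^2}{2(m-1)}\geq\frac{m+1}{2}.
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Fix $t$ and use the notation \eqref{eq:notation}. Given which points of $M$ have
type $t$, these $N$ points satisfy $q$ independently with probability $p$.
Conditionally, $A-B$ is thus a sum of $N$ votes as in Lemma~\ref{lem:margin}, and
so $\E|A-B|\geq\E\sqrt{N/2}$.

H\"older's inequality, applied to $N=(\sqrt N)^{2/3}(N^2)^{1/3}$, gives
$(\E N)^3\leq(\E\sqrt N)^2\,\E(N^2)$. Since $N\sim\mathrm{Binom}(n,r)$, we have
$\E N=nr$ and $\E(N^2)=nr(1+(n-1)r)$. Therefore
\[
  \E\sqrt N\geq\frac{nr}{\sqrt{1+(n-1)r}}.
\]
Combining the two estimates,
\[
  \frac1n\,\E\min\{A,B\}=\frac{\E N-\E|A-B|}{2n}
  \leq\frac r2-\frac1{\sqrt8}\cdot\frac{r}{\sqrt{1+(n-1)r}}.
\]
Summing over $t$ and using \eqref{eq:errM} and $\sum_t\mu(t)=1$ gives the claim.
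\end{proof}

\subsection{Proof of Corollary \ref{cor:original}}

\begin{proof}
We bound each summand of Theorem~\ref{thm:upper} from below, writing $r=\mu(t)$.
If $nr\geq1$, we use $(1+u)^{-1/2}\geq1-u/2$ for $u\geq0$ to get
\[
  \frac{r}{\sqrt{1+(n-1)r}}
  =\sqrt{\frac rn}\,\Bigl(1+\frac{1-r}{nr}\Bigr)^{-1/2}
  \geq\sqrt{\frac rn}-\frac{1-r}{2n\sqrt{nr}}.
\]
If $nr<1$, we use
\[
  \frac{r}{\sqrt{1+(n-1)r}}\geq\frac{r}{1+nr}\geq re^{-nr}\geq r(1-r)^n.
  \qedhere
\]
\end{proof}

\end{document}
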